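# Interactive Classification in a Large Broadcast Network: The Sum Rate to Within o(n), from Fixed Error to Zero Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ nodes observes an independent copy $X_i$ of a centered vector $X\in\mathbb R^d$ with finite, nonsingular covariance. A fixed multiclass linear classifier that depends on all $d$ dimensions is to be applied to $n^{-1/2}\sum_iX_i$. The nodes broadcast, interact without restriction, share randomness, and may code over many independent instances. We determine the minimum sum rate to within $o(n)$. When $X$ has a bounded density and the error probability is zero, or tends to zero at any speed, the rate per node is $h(X)+\frac d2\ln n+o(1)$ plus the Gaussian average of a maximum-entropy function. At zero error this function is the entropic barrier of the decision region. For a fixed positive error probability no density is needed, and the rate per node converges to the value of a control problem for a single node. We solve that problem in closed form for a scalar Gaussian source and a threshold. For a uniform source thresholded at its mean, we also prove that uniform quantization with a fixed number of levels is asymptotically optimal among one-way fixed-length scalar quantizers.

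## I. Introduction

Vaishampayan [1] asked how many bits $n$ sensors must exchange to compare a signed sum of their uniform observations with a threshold. With the threshold at the mean, his zero-error protocol uses $O(n\log n)$ bits and his lower bound is of order $n$. He compared that protocol with one-way quantization at a prescribed error probability $\varepsilon$, and conjectured that uniform quantizers are the best one-way choice.

Behind these comparisons is the minimum sum rate $R_n(\varepsilon)$ over all interactive codes. We find it to within $o(1)$ per node in a broadcast network with block coding and common randomness. Theorem 1 covers vanishing and zero error for sources with a bounded density. Theorem 2 covers fixed error for all sources with finite, nonsingular covariance. Both allow vector observations and several classes. For the source and threshold of [1], Theorem 1 gives, in bits,

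$$
\frac{R_n(\varepsilon)}n=
\begin{cases}
\frac12\log_2\ln(1/\varepsilon)+1.161\ldots+o(1),&1\ll\ln(1/\varepsilon)\ll n,\\[2pt]
\frac12\log_2n+1.266\ldots+o(1),&\varepsilon=0,
\end{cases}
$$

with an explicit formula in between. The lower bounds also hold at block length one and for point-to-point links. In particular, the factor $\log n$ in [1] is necessary.

Sec. II reviews earlier work and Sec. III defines the model. Sec. IV states the main theorems and constructs the protocols. Sec. V treats one-way protocols, Sec. VI proves the matching lower bounds, Sec. VII gives numerical values, and Sec. VIII concludes.

## II. Background

Average-case lower bounds through the entropy of a rectangular partition are due to Orlitsky and El Gamal [2], and [1] uses their method. Block coding in a broadcast network with independent sources was studied by Ma, Ishwar and Gupta [3]. They expressed the sum rate as a minimum of mutual information, and obtained scaling laws for lossless computation of symmetric functions of bits. Ma and Ishwar [4] characterized the infinite-message rate through a functional that is concave in each of the $n$ marginals. Exact evaluations of such rates are rare, the two-party AND function being the standard example [5].

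For quadratic estimation in the Gaussian CEO problem, interaction does not reduce the sum rate [6]. Threshold functions of bits in broadcast networks are treated in [7], and the worst-case comparison of a sum of integers with a threshold in [8]. To our knowledge, the rates found here were not previously known to this precision.

Several ideas come from elsewhere. The protocol of Sec. IV-B guesses and then confirms, as in feedback coding [9]. The stopping rule of Sec. IV-D is in the tradition of Chernoff's test for the sign of a normal mean [10]. Sec. VI-A uses Montgomery-Smith's grouping argument for random signs [11] and McCann's displacement convexity [12]. Sec. VI-B follows a potential along the protocol tree, as in [4], [5].

## III. Problem Setup

Rates are in nats unless bits are specified. Let $X,X_1,\dots,X_n$ be iid in $\mathbb R^d$, with mean zero and finite, nonsingular covariance $\Sigma$. Node $i$ knows $X_i$. Put $\mathbf X=(X_1,\dots,X_n)$ and $S=n^{-1/2}\sum_iX_i$. The desired label is $f(S)$, where

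$$
f(s)=\arg\max_{1\le y\le q}\big(\langle w_y,s\rangle+b_y\big). \tag{1}
$$

Ties are broken by a fixed rule. The $w_y$ are distinct and their differences span $\mathbb R^d$. If they do not span, each node can first project its observation, and our assumptions then refer to the projection. In [1] the centered source is symmetric, so the weights $\pm1$ can be absorbed into it.

The source and $f$ are fixed as $n\to\infty$, and $c$ denotes constants that may depend on them. We write $G$ for an $N(0,\Sigma)$ vector, $\zeta$ for a standard normal vector, $Q$ for the standard normal tail, and $h$ for differential entropy.

A *code* of block length $N$ handles $N$ independent instances. Nodes broadcast one bit at a time and may use private and common randomness. The previous bits and the common randomness determine the next speaker, when to stop, and the $N$ output labels. The sum rate is $(\ln2)/N$ times the expected number of bits, and the error probability is averaged over the instances. Let $R_n(\varepsilon)$ be the infimum of the sum rate over all $N$ and all codes with error at most $\varepsilon$.

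An *ideal protocol* handles one instance. Nodes take turns announcing the output of a test channel applied to their observation. The channel may depend on the past, its output may be continuous, and the expected number of messages is finite. The cost is $\sum_kI_k$, where $I_k$ is the mutual information between message $k$ and its sender's observation, given the past.

The next lemma is a version of the reduction in [3].

**Lemma 1.**

(a) *For a code of rate $R$, choose an instance uniformly and call its observations $\mathbf X$. Let $\Pi$ consist of its index, the common randomness and the transcript. Then $I(\mathbf X;\Pi)\le R$. The $X_i$ are independent given $\Pi$, also when the transcript is replaced by a prefix.*

(b) *An ideal protocol with error at most $\varepsilon$ has cost at least $R_n(\varepsilon)$.*

*Proof.* (a) Given the common randomness, the transcript has entropy at most $NR$. As the instances are independent, this entropy bounds the sum of the informations about the separate instances. The probability of a prefix is a product with one factor for each node, which gives conditional independence.

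(b) With common randomness, a channel with mutual information $I$ bits can be simulated exactly by a prefix-free message of expected length at most $I+\log_2(I+1)+5$ bits [13]. Apply this, conditionally on the past, to the $k$th messages of $N$ instances, sending nothing once all have stopped. The overhead per instance tends to zero as $N\to\infty$ for each $k$. It is also at most $cI_k+c\Pr[\text{message }k\text{ is sent}]$, which is summable. Dominated convergence finishes the proof. ∎

## IV. Interactive Protocols

### A. Vanishing and Zero Error

Call $s$ *clear* if the maximizer in (1) is unique, and let $r(s)$ be the distance from $s$ to the set of points that are not clear. For a clear $s$ with $y=f(s)$, define

$$
m_j(s)=\langle w_y-w_j,s\rangle+b_y-b_j,\qquad
\mathcal V(s)=\Big\{\frac{w_j-w_y}{m_j(s)}:j\ne y\Big\}.
$$

Then $f(s+x)=y$ if $\langle v,x\rangle<1$ for all $v\in\mathcal V(s)$, and $f(s+x)\ne y$ if $\langle v,x\rangle>1$ for some such $v$. Also $r(s)=\min_v1/|v|$.

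For a centered random vector $Z$ with a density, put

$$
\mathcal E_v(Z)=\sup_{\theta\ge0}\big[\theta-\ln Ee^{\theta\langle v,Z\rangle}\big].
$$

This is the Chernoff exponent for an average of independent copies of $Z$ to reach $\langle v,x\rangle\ge1$. Given $\lambda\in(0,\infty]$, call $Z$ *feasible* at $s$ if $\mathcal E_v(Z)\ge\lambda$ for all $v\in\mathcal V(s)$. Define

$$
B_\lambda(s)=-\sup\{h(Z):Z\text{ feasible at }s\}.
$$

For $\lambda=\infty$, feasibility means that $s+Z$ lies almost surely in the class of $s$. Thus $-B_\infty(s)$ is the largest entropy of a law on that class with mean $s$. For bounded convex sets, this function $B_\infty$ is the entropic barrier of Bubeck and Eldan [14].

**Theorem 1.** *Suppose $X$ has a bounded density. Let $\varepsilon_n\to0$, with $\varepsilon_n=0$ allowed, and put $\lambda_n=n^{-1}\ln(1/\varepsilon_n)$. Then*

$$
\frac{R_n(\varepsilon_n)}n=h(X)+\frac d2\ln n+EB_{\lambda_n}(G)+o(1). \tag{2}
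$$

The upper bound is proved in Sec. IV-B and the lower bound in Sec. VI-A. Both use the normalization

$$
\omega=\max(1,\lambda^{-1/2}),\qquad \beta_\lambda=B_\lambda+d\ln\omega .
$$

**Lemma 2.**

(a) *For $0<t\le1$, $\mathcal E_v(tZ)\ge\mathcal E_v(Z)/t$.*

(b) *Uniformly in $\lambda$, $|\beta_\lambda(s)|\le c+d|\ln r(s)|+d\ln(1+|s|)$. The functions $\beta_\lambda$ are equicontinuous on every compact set $\mathcal K$ of clear points.*

(c) *Given such a $\mathcal K$ and $\eta>0$, there is a $K$ with the following property. For every $\lambda$ and $s\in\mathcal K$, some feasible $Z$ satisfies $|Z|\le K\omega$ and $h(Z)\ge-B_\lambda(s)-\eta$.*

*Proof.* Write $T=\langle v,Z\rangle$ and $\Lambda(\theta)=\ln Ee^{\theta T}\ge0$.

(a) This follows from $\mathcal E_v(tZ)=\sup_\theta[\theta/t-\Lambda(\theta)]$.

(b) The uniform law on the centered cube of half-side $\omega r(s)/(2\sqrt d)$ is feasible. Indeed, if $\lambda\ge1$ then $T\le1/2$, and if $\lambda<1$ then Hoeffding's lemma gives $\Lambda(\theta)\le\theta^2\omega^2/8$. Hence $\beta_\lambda(s)\le c-d\ln r(s)$.

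Now let $Z$ be any feasible vector, and choose $\theta$ with $\theta-\Lambda(\theta)\ge1/(2\omega^2)$. If $\theta\ge1$, Jensen's inequality gives $\theta ET^+\le\ln(1+e^\theta)$, so $ET^+\le2$. If $\theta<1$, then

$$
\tfrac12\theta^2E(T^+)^2\le E[e^{\theta T}-1-\theta T]\le e^\theta-1\le2\theta,
$$

so $E(T^+)^2\le4/\theta\le8\omega^2$. In both cases $E|T|=2ET^+\le6\omega$. The vectors $w_j-w_y$ span $\mathbb R^d$ and $m_j(s)\le c(1+|s|)$. Therefore

$$
E|Z|\le c\,\omega(1+|s|). \tag{3}
$$

The bound $h(Z)\le d\ln(cE|Z|)$ now bounds $\beta_\lambda$ from below.

Let $s'$ be a clear point in the class of $s$, and put $t=\min_jm_j(s')/m_j(s)$. By (a), $tZ$ is feasible at $s'$. Thus $|\beta_\lambda(s)-\beta_\lambda(s')|\le d\max_j|\ln(m_j(s)/m_j(s'))|$.

(c) Take a feasible $Z$ whose entropy is within $\eta/2$ of the supremum. By (3), $p=\Pr[|Z|>K\omega/2]$ is $O(1/K)$, uniformly on $\mathcal K$. Let $Z_0$ be $Z$ conditioned on the complementary event and recentered, and let $\Lambda_0$ be the corresponding function. Concavity of the logarithm gives $\Lambda\ge(1-p)\Lambda_0$. Hence $(1-p)Z_0$ is feasible, and it is bounded by $K\omega$. By (3) again,

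$$
h(Z/\omega)\le H_2(p)+(1-p)h(Z_0/\omega)+pd\ln(c_{\mathcal K}/p),
$$

where $H_2$ is binary entropy. By (b), $h(Z/\omega)$ is bounded uniformly. So the entropy lost is at most $\eta/2$ for large $K$. ∎

When the $w_y$ are affinely independent, $B_\lambda$ is explicit. Let $\psi$ be the digamma function.

**Lemma 3.** *If $q=d+1$, then $B_\lambda(s)=\ln|\det\mathcal V(s)|+d\,\Psi(\lambda)$. Here $\Psi(\infty)=-1$ and, for finite $\lambda$,*

$$
\Psi(\lambda)=\inf_{k>0}\big\{\ln\big(\lambda+\ln k-\psi(k)\big)-\ln\Gamma(k)-k+k\psi(k)\big\}.
$$

*Proof.* The set $\mathcal V(s)$ is a basis. Each constraint concerns one coordinate $T=\langle v,Z\rangle$, so it is best to make these coordinates independent. For $\lambda=\infty$, the variable $1-T$ is positive with mean one. Its entropy is at most $1$, with equality for the exponential law.

Let $\lambda'<\lambda<\infty$, and choose $\theta\ge\lambda'+\Lambda(\theta)$ with $\lambda'>0$. The function $\ln k-\psi(k)$ takes every positive value, so it equals $\Lambda(\theta)$ for some $k$. Then $W=\theta T+\psi(k)$ has $EW=\psi(k)$ and $Ee^W=k$. Under these constraints the log-gamma density $e^{kw-e^w}/\Gamma(k)$ has maximum entropy, namely $\ln\Gamma(k)+k-k\psi(k)$. Subtracting $\ln\theta$ and letting $\lambda'\uparrow\lambda$ gives $h(T)\le-\Psi(\lambda)$.

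Conversely, if $W$ has this density, then $T=(W-\psi(k))/(\lambda+\ln k-\psi(k))$ meets the constraint. ∎

**Example 1.** Take the centered uniform source of [1], with threshold zero. Then $h(X)=0$ and $E\ln(1/|G|)=\frac12\ln(24e^\gamma)$, where $\gamma$ is Euler's constant. Hence

$$
R_n(\varepsilon_n)/n=\tfrac12\ln(24e^\gamma n)+\Psi(\lambda_n)+o(1).
$$

Stirling's formula gives $\Psi(\lambda)=\frac12\ln(\lambda/(\pi e))+o(1)$ as $\lambda\to0$. Together with $\Psi(\infty)=-1$, this yields the values in Sec. I.

### B. A Protocol That Attains (2)

Drop the subscripts on $\varepsilon_n$ and $\lambda_n$. Put $L=\ln(1/\varepsilon)$ and $\ell=\min(n,L)$. Then $\ell\to\infty$ and $\omega^2=n/\ell$, so the main terms in (2) equal

$$
h(X)+\tfrac d2\ln\ell+E\beta_\lambda(G). \tag{4}
$$

By the local limit theorem for bounded densities [15], the density of $S$ is bounded uniformly in $n$. Splitting according to whether $|S|\le t^{-1/(d+1)}$ gives

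$$
\Pr[r(S)\le t]\le c\,t^{2/(d+1)}. \tag{5}
$$

Fix $\eta\in(0,1/4)$. Choose a finite union $\mathcal K$ of closed cubes of clear points with $\Pr[G\notin\mathcal K]\le\eta$. Take $K$ from Lemma 2(c), and then a small $\Delta>0$. The ideal protocol has three phases.

1. *Guess.* Node $i$ announces which cube of a grid of side $\Delta$ contains $X_i$. Let $\hat S$ be the resulting conditional mean of $S$. Then $E|S-\hat S|^2\le d\Delta^2$.

2. *Confirm.* If $\hat S\in\mathcal K$, take $Z$ from Lemma 2(c) at $s=\hat S$. Node $i$ draws a private copy $Z_i$ and announces $Y_i=X_i-(1-\eta)^2Z_i/\sqrt n$. If $\langle v,n^{-1/2}\sum_iY_i-\hat S\rangle\le\eta$ for all $v\in\mathcal V(\hat S)$, stop with the label $f(\hat S)$.

3. *Refine.* If the protocol has not stopped, run steps $j=0,1,\dots$. In step $j$, each node announces its observation plus fresh noise, uniform on the centered cube of half-side $4^{-j}/(2\sqrt{d\ell})$. Let $S_j$ be $n^{-1/2}$ times the sum of these messages. If $r(S_j)\ge2^{-j}$, stop with the label $f(S_j)$.

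*Error probability.* An error in Phase 2 forces $\langle v,\frac1n\sum_i(1-\eta)Z_i\rangle\ge1$ for some $v$. By Chernoff's bound and Lemma 2(a), this has probability at most $qe^{-L/(1-\eta)}$.

An error in step $j$ of Phase 3 forces $|S-S_j|\ge2^{-j}$. This is impossible if $\ell=n$. Otherwise Hoeffding's inequality bounds its probability by $2d\exp(-2\cdot4^jL)$. The total error is therefore at most $\varepsilon$ for large $n$, and is zero if $\varepsilon=0$.

*Cost.* We let $n\to\infty$ and then $\Delta\to0$. Phase 1 costs $h(X)-d\ln\Delta+o(1)$ per node, by Rényi's theorem on fine quantization [16].

A node's first noisy message lies in a known cube of side $\Delta+O((K+1)/\sqrt\ell)$. Its cost is at most $d\ln\Delta+o(1)$ minus the entropy of the noise. That entropy is at least $-\frac d2\ln\ell-\beta_\lambda(\hat S)-c\eta$ when $\hat S\in\mathcal K$, and at least $-\frac d2\ln\ell-c$ otherwise. By the central limit theorem and equicontinuity, the first two messages together cost at most

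$$
h(X)+\tfrac d2\ln\ell+E[\beta_\lambda(G);G\in\mathcal K]+c\eta+o(1)
$$

per node.

By Chebyshev's inequality, Phase 2 is run and fails with probability at most $c_{\mathcal K,\eta}(\Delta^2+K^2/\ell)=o(1)$. Step $0$ then costs at most $d\ln(c(K+1))$ per node, since its message is close to the previous one. For the same reason, each later step costs at most $d\ln5$ per node.

Phase 3 is eventually reached with probability at most $2\eta$. It continues past step $j$ only if $r(S)\le2^{1-j}$ or $|S-S_j|\ge2^{-j}$. By (5), its expected number of steps is at most

$$
\sum_{j\ge0}\min\big(2\eta,\ c\,2^{-2j/(d+1)}\big)=O(\eta\ln(1/\eta)).
$$

Let $\eta\to0$ and use the integrable bound in Lemma 2(b). Lemma 1(b) gives the upper bound in Theorem 1. ∎

### C. Fixed Error

A *description* of $X$ is a random variable $U$ jointly distributed with it. Write $V(U)=E\operatorname{Cov}(X\mid U)$. A *plan* is a finite rooted tree, run as follows from an initial description.

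- At an inner vertex, a specified test channel with input $(X,U)$ appends a symbol to the current description $U$, giving $U'$. The charge is $I(X;U'\mid U)<\infty$. A fresh $\zeta$ is drawn, independently of everything else, and $C^{1/2}\zeta$ is added to a running sum, where $C=V(U)-V(U')$. The next vertex is selected by the cell containing $\zeta$ in a specified finite partition with null boundaries.
- At a leaf, a specified label $y$ is output, and a last independent term $V(U)^{1/2}\zeta$ is added to the sum.

Call the final sum $\Xi$. The *rate* of the plan is its expected total charge, and its *error* is $\Pr[f(\Xi)\ne y]$. If the initial description is constant, induction on the tree shows that $\Xi\sim N(0,\Sigma)$. Let $\rho(\varepsilon)$ be the infimum of the rates of such plans with error at most $\varepsilon$.

This definition involves one copy of the source and does not involve $n$. A vertex with a trivial channel is a coin toss, so $\rho$ is convex. Fine quantization shows that $\rho$ is finite for $\varepsilon>0$, and hence it is continuous there.

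**Theorem 2.** *For every source and classifier of Sec. III and every fixed $\varepsilon>0$,*

$$
\lim_{n\to\infty}R_n(\varepsilon)/n=\rho(\varepsilon).
$$

*Proof of the upper bound.* Fix a plan with error below $\varepsilon$. At each vertex, all nodes independently apply its channel and announce the result. They compute

$$
\xi=n^{-1/2}\sum_i\big(E[X_i\mid U_i']-E[X_i\mid U_i]\big).
$$

In place of $\zeta$ they use $C^{-1/2}\xi$ on the range of $C$, completed on the kernel by a common Gaussian vector.

Fix a path from the root to a leaf. Under its sequence of channels, the nodes' data are iid. The increments of a node's conditional mean, and its final residual, are uncorrelated. By the central limit theorem, their normalized sums converge jointly to the independent Gaussian terms of the plan. All relevant boundaries are null. So the probability of following this path converges to that in the plan, as does the probability of following it and erring.

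By the law of large numbers in $L^1$, the cost of a vertex, divided by $n$, converges to its charge times the probability of reaching it. Lemma 1(b) and the continuity of $\rho$ finish the proof. The lower bound is in Sec. VI-B. ∎

### D. Exact Analysis for a Threshold

Let $d=1$, $\operatorname{Var}X=1$ and $f(s)=\mathbf 1[s\ge a]$. Suppose $h(X)$ is finite, and put $D_X=\frac12\ln(2\pi e)-h(X)$.

**Theorem 3.** *For $0<\varepsilon<Q(|a|)$, we have $\rho_G(\varepsilon)-D_X\le\rho(\varepsilon)\le\rho_G(\varepsilon)$, where*

$$
\rho_G(\varepsilon)=\int_{|a|}^{Q^{-1}(\varepsilon)}e^{-t^2/2}\int_0^te^{u^2/2}\,du\,dt .
$$

*In particular, $\rho=\rho_G$ for a Gaussian source.*

*Proof.* Put $z_\varepsilon=Q^{-1}(\varepsilon)$ and $g(z)=E\ln|z+\zeta|$. The function

$$
E\ln|m+\sqrt v\,\zeta|=\tfrac12\ln v+g(m/\sqrt v)
$$

solves the heat equation, so $g''+zg'=1$. As $g$ is even, $g'(z)=e^{-z^2/2}\int_0^ze^{u^2/2}du$. Hence $\rho_G(\varepsilon)=g(z_\varepsilon)-g(a)$. The derivative of $g\circ Q^{-1}$ at $Q(z)$ is $-\sqrt{2\pi}\int_0^ze^{u^2/2}du$, so $g\circ Q^{-1}$ is convex and decreasing on $(0,1/2]$.

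Suppose a plan reaches a leaf with running sum $m$ and residual variance $v$. Put $z=(m-a)/\sqrt v$. The total charge is at least $-\frac12\ln v-D_X$, and the conditional error is at least $Q(|z|)$. Since $\Xi$ is standard normal,

$$
g(a)=E\ln|\Xi-a|=E\big[\tfrac12\ln v+g(z)\big].
$$

The rate is thus at least $Eg(z)-g(a)-D_X$. Jensen's inequality gives $Eg(z)\ge g(z_\varepsilon)$, which proves the lower bound.

For the upper bound, describe $X$ by observing Brownian motion with drift $X$ up to time $t$. The residual variance is continuous in $t$ and at most $1/(1+t)$. The information is at most $\frac12\ln(1+t)$. So there are nested descriptions, indexed by $u\ge0$, with residual variance $e^{-2u}$ and information at most $u$.

Along these descriptions the running sum is a Brownian motion at time $1-e^{-2u}$. Hence $dz=z\,du+\sqrt2\,dW$ and $z(0)=-a$. Stop at the first time $\tau$ with $|z|=z_\varepsilon$, and decide by the sign of $z$. The error is $\varepsilon$. Since $g''+zg'=1$, Dynkin's formula gives $E\tau=g(z_\varepsilon)-g(a)$.

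To obtain finite plans, cap $u$ at a large constant, inspect $z$ on a fine time grid, and quantize the Gaussian increments finely. The capped stopping times and stopped positions converge in probability, so the rates and errors have the required limits. Remove the cap and use the continuity of $\rho$. ∎

## V. One-Way Protocols

In a one-way code, each node sends one message that does not depend on the other messages.

**Theorem 4.** *In the setting of Sec. IV-D, let $a=0$.*

(a) *For fixed $0<\varepsilon<1/2$, the least one-way rate per node lies between $-\ln\sin(\pi\varepsilon)-D_X-o(1)$ and $-\ln\sin(\pi\varepsilon)+o(1)$.*

(b) *Let $X$ be uniform and fix an integer $k\ge2$. If node $i$ uses a scalar quantizer with $k_i$ levels and $\prod_ik_i\le k^n$, every decision rule has error at least $\pi^{-1}\arcsin(1/k)-o(1)$. Uniform $k$-level quantizers attain this limit.*

*Proof.* Fix the instance and the common randomness. Let $U_i$ be the message of node $i$, and put $v=\frac1n\sum_iE\operatorname{Var}(X_i\mid U_i)$. We claim that the best decision has error $\pi^{-1}\arcsin\sqrt v+o(1)$, uniformly over the encoders.

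It suffices to consider sequences along which $v$ converges. The pairs $(X_i,U_i)$ are independent, and conditional expectations of $X_i^2$ are uniformly integrable. By Lindeberg's theorem, $M=E[S\mid U_1,\dots,U_n]$ is asymptotically $N(0,1-v)$. The conditional variance of $S-M$ is $v+o(1)$ in probability, and the conditional Lindeberg condition holds in probability. So, given the messages, $S-M$ is asymptotically $N(0,v)$. Two centered normal variables with correlation $\sqrt{1-v}$ differ in sign with probability $\pi^{-1}\arcsin\sqrt v$. This proves the claim.

For (a), the information per node is at least $-\frac12\ln v-D_X$. Average over the instance and the common randomness, using that $-\ln\sin(\pi x)$ is convex and decreasing on $(0,1/2]$. The Gaussian channel of Sec. IV-D gives the upper bound.

For (b), a cell of probability $p$ has conditional variance at least $p^2$, with equality for an interval. Hence $v\ge\frac1n\sum_ik_i^{-2}\ge k^{-2}$, with equality for uniform $k$-level quantizers. ∎

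**Remark 1.** Part (b) proves the conjecture of [1] in the limit $n\to\infty$ with $k$ fixed. The one-way estimate in [1] contains a term $\frac12\log n$ per node, obtained by counting all cells that meet the separating hyperplane. Theorem 4 shows that this term is not needed at fixed error.

## VI. Lower Bounds for Interactive Protocols

Throughout, $\Pi$ is as in Lemma 1(a), and $y=y(\Pi)$ is the output label of the chosen instance.

### A. Vanishing and Zero Error

Different nodes may be left with very different posterior laws. The next lemma replaces them by one law.

**Lemma 4.** *Let $Z_1,\dots,Z_n$ be bounded centered vectors with densities and finite entropies. There is a centered $Z$ with a density such that, for all $u\in\mathbb R^d$,*

$$
h(Z)\ge\frac1n\sum_ih(Z_i),\qquad
\ln Ee^{\langle u,Z\rangle}\le\frac1n\sum_i\ln Ee^{\langle u,Z_i\rangle}.
$$

*Proof.* Couple two such vectors $W,W'$ optimally for quadratic cost. McCann's theorem [12] says that, for $0\le t\le1$, the vector $(1-t)W+tW'$ has a density and entropy at least $(1-t)h(W)+th(W')$. Hölder's inequality bounds its logarithmic moment generating function by the same weighted average. Add the vectors one at a time, with $t=1/2,1/3,\dots,1/n$. ∎

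*Proof of the lower bound in Theorem 1.* We keep the notation $L,\ell$ of Sec. IV-B.

**Step 1: the posteriors are narrow on average.** We show that

$$
\frac1n\sum_iE\big|X_i-E[X_i\mid\Pi]\big|\le\frac c{\sqrt\ell}. \tag{6}
$$

Let $\mathbf X'$ be a conditionally independent copy of $\mathbf X$ given $\Pi$, with normalized sum $S'$. Put $D_i=(X_i-X_i')/2$, and let $\sigma_i$ be independent fair signs. The posterior is a product. Hence the vectors $(X_i+X_i')/2+\sigma_iD_i$, jointly with $\Pi$, have the same law as the $X_i$.

Fix a label $j$, and put

$$
a_i=\langle w_j-w_y,D_i\rangle,\qquad \bar a=\frac1n\sum_i|a_i|,\qquad
t=b_y-b_j-\Big\langle w_j-w_y,\frac{S+S'}2\Big\rangle .
$$

The label $y$ is wrong for the resampled input whenever $n^{-1/2}\sum_i\sigma_ia_i>t$. Also $E|t|\le c$ and $E\bar a^2\le c$.

Split the nodes into $k=\lfloor\ell/5\rfloor$ groups of size at most $2n/k$. By the Paley–Zygmund inequality, the sum of $\sigma_ia_i$ over a group is at least half the Euclidean norm of its coefficients with probability at least $3/32$. This happens in all groups with probability at least $(3/32)^k\ge e^{-\ell/2}$. In that case Cauchy–Schwarz gives $n^{-1/2}\sum_i\sigma_ia_i\ge\bar a\sqrt{k/8}$. Therefore

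$$
\Pr\big[\bar a\sqrt{k/8}>|t|\big]\le\varepsilon e^{\ell/2}\le e^{-\ell/2}.
$$

It follows that $E\bar a\le c/\sqrt k+ce^{-\ell/4}\le c/\sqrt\ell$. Sum over $j$. The spanning assumption gives $\frac1n\sum_iE|D_i|\le c/\sqrt\ell$, and Jensen's inequality gives (6).

**Step 2: the posteriors can be made bounded.** Fix a large $K$. Let $J_i$ be the point of $\mathbb Z^d$ nearest to $\sqrt\ell\,(X_i-E[X_i\mid\Pi])/K$. By (6), $\frac1n\sum_iE|J_i|\le c/K$. So $\frac1n\sum_iH(J_i)\le\delta_K$, where $\delta_K\to0$ as $K\to\infty$.

Put $W=(\Pi,J_1,\dots,J_n)$. Given $W=w$, the $X_i$ remain independent, and each lies in a cube of side $K/\sqrt\ell$. Define

$$
A(w)=\frac1n\sum_ih(X_i\mid W=w)+\frac d2\ln\ell\le d\ln K .
$$

Then

$$
I(\mathbf X;\Pi)/n\ge h(X)+\tfrac d2\ln\ell-EA(W)-\delta_K. \tag{7}
$$

Let $M=E[S\mid W]$. Since $E[|S-M|^2\mid W]\le dK^2/\ell$, $M$ converges in law to $G$.

**Step 3: a typical posterior yields a feasible vector.** Fix $\eta\in(0,1/4)$ and a finite union $\mathcal K$ of closed cubes of clear points. Call $w$ *good* if $M\in\mathcal K$ and the conditional error probability is at most $e^{-(1-\eta)L}$. By Markov's inequality, the second condition fails with probability $o(1)$. For good $w$ and large $n$, the concentration of $S$ about $M$ forces $y=f(M)$.

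Condition on a good $w$. Put $Z_i=\sqrt n\,(X_i-E[X_i\mid W=w])$, so that $S=M+\frac1n\sum_iZ_i$. For $v\in\mathcal V(M)$, let

$$
T=\frac1n\sum_i\langle v,Z_i\rangle,\qquad
\Lambda(\theta)=\frac1n\sum_i\ln Ee^{\theta\langle v,Z_i\rangle}.
$$

The event $T>1$ is an error. We claim that, for large $n$,

$$
\sup_{\theta\ge0}\big[(1+2\eta)\theta-\Lambda(\theta)\big]\ge(1-2\eta)\lambda. \tag{8}
$$

If $\Lambda'(\theta)<1+\eta$ for all $\theta\ge0$, the supremum is infinite. Otherwise choose $\theta$ with $\Lambda'(\theta)=1+\eta$, and tilt each $Z_i$ by $e^{\theta\langle v,Z_i\rangle}$. The supports do not change. So under the tilted law $T$ has mean $1+\eta$ and variance at most $|v|^2dK^2/\ell=o(1)$. It lies in $(1,1+2\eta)$ with tilted probability at least $1/2$. Undoing the tilt gives

$$
e^{-(1-\eta)L}\ge\Pr[T>1]\ge\tfrac12\exp\big(-n[(1+2\eta)\theta-\Lambda(\theta)]\big).
$$

This is impossible if $L=\infty$. Otherwise it implies (8) once $\eta L\ge\ln2$.

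Apply Lemma 4 to the $Z_i$. By (8) and Lemma 2(a), the vector $\frac{1-2\eta}{1+2\eta}Z$ is feasible at $M$. Hence $A(w)\le-\beta_\lambda(M)+c\eta$ for good $w$. For all other $w$, use $A(w)\le d\ln K$. Lemma 2(b) then gives

$$
EA(W)\le-E[\beta_\lambda(G);G\in\mathcal K]+c\eta+\Pr[G\notin\mathcal K]\,d\ln K+o(1).
$$

Insert this in (7). Let $n\to\infty$, then let $\eta\to0$ and $\Pr[G\notin\mathcal K]\to0$, and finally let $K\to\infty$. The rate per node is at least (4), up to $o(1)$. ∎

### B. Fixed Error

By convexity, choose $\kappa\ge0$ such that $\varepsilon$ minimizes $\rho(x)+\kappa x$. For $\eta>0$, define the Lipschitz loss

$$
\varphi(s,y)=\kappa\min\{1,\operatorname{dist}(s,f^{-1}(y))/\eta\}\le\kappa\,\mathbf 1[f(s)\ne y].
$$

Constants may now depend on $\kappa$ and $\eta$. For any square-integrable $X$ with description $U$, and any $m\in\mathbb R^d$, let

$$
J(U,X;m)=\inf\{\text{rate}+E\varphi(m+\Xi,y)\},
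$$

where the infimum is over plans started from $U$. Then $0\le J\le\kappa$, and $J$ is Lipschitz in $m$.

Let $J_0$ be the value for our source, the constant description and $m=0$. Since $\Xi$ then has the law of $G$,

$$
J_0\ge\rho(\varepsilon)+\kappa\varepsilon-\kappa\Pr[r(G)<\eta].
$$

The last term vanishes as $\eta\to0$. Theorem 2 will therefore follow if, uniformly over codes,

$$
I(\mathbf X;\Pi)/n+E\varphi(S,y)\ge J_0-o(1). \tag{9}
$$

**Lemma 5.**

(a) *If $U'$ extends $U$ and $C=V(U)-V(U')$, then*

$$
J(U,X;m)\le I(X;U'\mid U)+EJ(U',X;m+C^{1/2}\zeta).
$$

(b) *If $U,X,\tilde X$ are jointly distributed and $\|X\|_2,\|\tilde X\|_2\le\sigma$, then*

$$
|J(U,X;m)-J(U,\tilde X;m)|\le c\big(\sigma\|X-\tilde X\|_2\big)^{1/2}.
$$

*Proof.* (a) Put the given channel at the root. Partition a large cube of values of $\zeta$ finely, and attach a nearly optimal plan to each cell. Attach a single leaf to the complement. The objective of each plan is Lipschitz in $m$ with the same constant, so the loss is arbitrarily small.

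(b) Take a plan for $X$. Generate its new symbols conditionally independently of $\tilde X$ given $(U,X)$, and keep its partitions and labels. This defines a plan for $\tilde X$, whose rate is no larger by data processing.

Along a fixed path, let $\Delta_k$ be the increments of the conditional mean of $X$, including the final residual, and let $C_k=E\Delta_k\Delta_k^{\mathsf T}$. Define $\tilde\Delta_k$ and $\tilde C_k$ likewise. The Powers–Størmer inequality [17] is the first inequality in

$$
\|C_k^{1/2}-\tilde C_k^{1/2}\|_F^2\le\|C_k-\tilde C_k\|_{\rm tr}
\le\|\Delta_k-\tilde\Delta_k\|_2\big(\|\Delta_k\|_2+\|\tilde\Delta_k\|_2\big).
$$

By orthogonality and Cauchy–Schwarz, the sum over $k$ is at most $2\sigma\|X-\tilde X\|_2$. Running both plans with the same normal vectors gives $E|\Xi-\tilde\Xi|^2\le2\sigma\|X-\tilde X\|_2$. The Lipschitz property of $\varphi$ and symmetry finish the proof. ∎

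*Proof of (9).*

**Step 1: reductions.** Replace $X$ by its conditional mean $\tilde X$ given a fine finite quantizer. A protocol for $X$ is a protocol for $\tilde X$ with extra private randomness, and its information is no larger. The sum $S$ changes by $\|X-\tilde X\|_2$ in $L^2$, and Lemma 5(b) controls the change in $J_0$. So we may assume a finite alphabet, on which constants may depend.

It suffices to prove (9) for each value of the instance index and the common randomness. We may also truncate the transcript at a large finite length. This does not increase the information and changes the expected loss arbitrarily little.

At any time, let $\mu=(\mu_1,\dots,\mu_n)$ be the posterior probability vectors, and let $m$ be the conditional mean of $S$. Define

$$
H(\mu)=\frac1n\sum_iH(\mu_i),\qquad V(\mu)=\frac1n\sum_i\operatorname{Cov}(\mu_i),\qquad
\|\mu-\tilde\mu\|=\frac1n\sum_i|\mu_i-\tilde\mu_i|.
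$$

The expected total decrease of $H(\mu)$ is $I(\mathbf X;\Pi)/n$. The processes $\mu_i$, $m$ and $mm^{\mathsf T}+V(\mu)$ are martingales. Each bit changes only the speaker's posterior, so different $\mu_i$ have orthogonal increments.

Write $J(\mu;m)$ for the value when $U$ is a uniform node index and $X$ has law $\mu_U$. For a small $\alpha>0$, put $F(\mu;m)=EJ(\mu;m+\alpha\zeta)$. Then $|F-J|\le c_0\alpha$, with $c_0$ independent of $\alpha$. Other constants may depend on $\alpha$.

The function $F$ inherits the inequality of Lemma 5(a), and its first three derivatives in $m$ are bounded. By Lemma 5(b) and maximal coupling, replacing $\mu$ by $\tilde\mu$ changes $F$ and its Hessian $\nabla^2F$ by at most $c\|\mu-\tilde\mu\|^{1/4}$.

**Step 2: epochs.** Fix $0<\delta<1$. An epoch that starts at $(\mu,m)$ ends when the protocol stops, or at the first $(\mu',m')$ with

$$
|m'-m|^2+\|V(\mu)-V(\mu')\|+\frac1n\sum_i|\mu_i'-\mu_i|^2\ge\delta. \tag{10}
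$$

Here matrices carry the operator norm. One bit changes the left side by $O(n^{-1/2})$. So for large $n$ it is at most $2\delta$ at the end of the epoch.

Condition on the start of an epoch. Put $\xi=m'-m$ and $C=V(\mu)-V(\mu')$. Optional stopping gives

$$
E\xi=0,\qquad E\xi\xi^{\mathsf T}=EC. \tag{11}
$$

**Step 3: an epoch is nearly one test channel.** Partition the probability simplex into at most $\sqrt n$ cells of diameter $o(1)$. Group the nodes by the cell containing $\mu_i$. Let $\hat\mu_i$ be the average of $\mu'_j$ over the group of $i$. For each group $\mathcal G$, orthogonality gives $E|\sum_{j\in\mathcal G}(\mu_j'-\mu_j)|^2\le2|\mathcal G|$. Hence

$$
E\|\hat\mu-\mu\|\le o(1)+\frac1n\sum_{\mathcal G}\sqrt{2|\mathcal G|}=o(1), \tag{12}
$$

uniformly over protocols and epochs.

For each outcome of the epoch, $\mu'$ arises from $\hat\mu$ by a test channel. To see this, take $i$ uniform, $j$ uniform in the group of $i$, and $X\sim\mu_j'$. Given $i$, the law of $X$ is $\hat\mu_i$. Appending $j$ changes it to $\mu_j'$, and $j$ is uniform, so later plans can ignore $i$. The charge is $H(\hat\mu)-H(\mu')$. The covariance is $\hat C=V(\hat\mu)-V(\mu')$, which is positive semidefinite.

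**Step 4: the inequality for one epoch.** The channel just found may be correlated with $\xi$. We therefore apply Lemma 5(a) at the final mean $m'$, separately for each outcome. Taylor expansion gives

$$
F(\hat\mu;m')\le H(\hat\mu)-H(\mu')+F(\mu';m')+\tfrac12\operatorname{tr}\big(\nabla^2F(\mu';m')\hat C\big)+c\|\hat C\|^{3/2}.
$$

The functions $F$, $H$ and $V$ are bounded and uniformly continuous in $\mu$, uniformly in $n$. By (12), we may replace $\hat\mu$ and $\hat C$ by $\mu$ and $C$ at an expected cost of $o(1)$. A second Taylor expansion, using (11), gives

$$
EF(\mu;m')\ge F(\mu;m)+\tfrac12E\operatorname{tr}\big(\nabla^2F(\mu;m)C\big)-c\delta^{3/2}.
$$

Both $|\xi|$ and $\|\mu'-\mu\|$ are at most $\sqrt{2\delta}$, so the two Hessians differ by at most $c\delta^{1/8}$. Since $\|C\|\le2\delta$, we obtain

$$
F(\mu;m)\le E\big[H(\mu)-H(\mu')+F(\mu';m')\big]+c\delta^{9/8}+o(1). \tag{13}
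$$

**Step 5: summation.** Let $T$ be the number of epochs. By (11), (12) and the positivity of $\hat C$, each epoch satisfies

$$
E\|C\|\le E\operatorname{tr}\hat C+o(1)=E|\xi|^2+o(1).
$$

Every epoch but the last satisfies (10). Summing squared martingale increments gives

$$
\delta(ET-1)\le2\operatorname{tr}\Sigma+1+o(1)\,ET .
$$

Thus $ET\le c/\delta$ for large $n$. Summing (13) over the epochs gives

$$
J_0\le I(\mathbf X;\Pi)/n+EJ(\mu_{\rm end};m_{\rm end})+2c_0\alpha+c\delta^{1/8}+o(1).
$$

The plan that outputs $y$ at once shows that

$$
J(\mu_{\rm end};m_{\rm end})\le E_\zeta\,\varphi\big(m_{\rm end}+V(\mu_{\rm end})^{1/2}\zeta,\ y\big).
$$

Given the transcript, $S$ is a sum of independent terms of size $O(n^{-1/2})$. By Lindeberg's theorem, the right side equals $E[\varphi(S,y)\mid\Pi]+o(1)$, uniformly. Let $n\to\infty$, then $\delta\to0$, then $\alpha\to0$. This proves (9) and Theorem 2. ∎

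## VII. Numerical Values

The table evaluates Theorems 3 and 4 for a Gaussian source with the threshold at the mean. Entries are limiting rates in bits per node.

| $\varepsilon$ | Interactive | One-way |
|---|---|---|
| $10^{-1}$ | 0.921 | 1.694 |
| $10^{-2}$ | 1.947 | 4.993 |
| $10^{-5}$ | 2.965 | 14.958 |

For the uniform source, each entry is an upper bound that is too large by at most $\frac12\log_2(\pi e/6)<0.255$ bits.

The two main theorems agree where their ranges meet. For this Gaussian problem, $\rho_G(\varepsilon)=\frac12\ln\big(4e^\gamma\ln(1/\varepsilon)\big)+o(1)$ as $\varepsilon\to0$. Theorem 1 gives the same expression when $1\ll\ln(1/\varepsilon)\ll n$.

## VIII. Summary and Conclusions

For a fixed linear classifier of a normalized sum of iid vectors, we determined the interactive sum rate to within $o(n)$. At fixed error it is given by a control problem for one node. At vanishing or zero error, for sources with a bounded density, it is given by a maximum-entropy problem in the decision region.

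The matching protocols use broadcast, common randomness and long blocks. The exact rates at block length one, or when feedback is charged on each link, remain open. So do a closed form for $\rho$ for the uniform source, and the best one-way quantizers for a fixed number of nodes.
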